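# Error in the Greedy Reconstruction of Nonsparse Images with Unknown Component Positions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a nonsparse image is reconstructed from randomly positioned pixels as if it were $K$-sparse, the omitted coefficients disturb the reconstructed ones. Brajović et al. proposed a relation for this error in the two-dimensional discrete cosine transform (2D-DCT) domain, taking the positions of the $K$ largest coefficients as correctly detected. We remove that assumption. For a fixed image, we derive an asymptotically exact expression for the error after $K$ steps of orthogonal matching pursuit. It also holds for fixed points of hard thresholding and for the best $K$-term fit. We require that $K$ be smaller than the numbers of available and missing pixels, and larger than the peak-to-average power of the omitted part of the image, by polylogarithmic factors. The amplitudes must also have a broad tail or decay regularly near rank $K$. When the missing-pixel noise has equal variance at all positions, the ratio of the error to the earlier expression is asymptotically between $0.705\ldots$ and $2\ln(MN/K)$ for an $M\times N$ image, and both ends are attained. In this case we also locate the threshold at which the earlier relation fails for power-law amplitudes.

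## 1. Introduction

A signal with few significant transform coefficients can be recovered from a small part of its samples [2–4]. For images, the usual transform is the 2D-DCT, and the samples are the pixels that have been neither lost nor discarded. The coefficients of a real image decay but do not vanish. A reconstruction with $K$ components therefore leaves some of them out, and the missing pixels spread their energy over the components that are kept.

Brajović, Stanković, Daković, Ioana, and Stanković [1] described this effect for an $M\times N$ image with $N_A$ available pixels. Their relation for the error energy in the reconstructed coefficients is

$$
\frac{K(MN-N_A)}{N_A(MN-1)}\sum_{l>K}A_l^2, \tag{1}
$$

where $A_1\ge A_2\ge\cdots$ are the amplitudes. Related expressions appear in [5, 6]. The derivation identifies the reconstructed positions with those of the $K$ largest coefficients. However, an algorithm such as orthogonal matching pursuit (OMP), which is used in [1], chooses its positions from the same data that contain the noise. In a nonsparse image there need be no gap between $A_K$ and $A_{K+1}$, so the noise affects which coefficients are kept.

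The literature treats several neighboring questions. For a prescribed set of positions, the least squares error is bounded in [7, 8], and the limiting spectrum for random positions is found in [9]. For OMP, conditions for correct detection are given in [10, 11]. Without correct detection, the results in [12, 13] bound the error up to a constant factor after a constant multiple of $K$ steps. Sparse Fourier algorithms such as [14] also provide upper bounds. Exact asymptotic errors are known for convex estimators, with Gaussian measurements [15] or with structured measurements and independent random coefficients [16], and exact recovery thresholds for basis pursuit are obtained in [17]. A Gaussian model of greedy selection was used heuristically in [18]. We know of no proved exact error relation for OMP that allows incorrect detection.

In this paper we prove such a relation, under the restrictions on $K$, on the peak power, and on the amplitudes stated in Theorem 1. The image is deterministic, and only the pixel positions are random. The relation differs from (1) in two ways: the noise variance depends on the position, and there is an additional term caused by selection. The latter can exceed (1) by an unbounded factor.

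The proof shows that OMP acts almost as a single thresholding of the noisy coefficients. It uses the restricted isometry property [2–4], the classical dyadic splitting of Rademacher and Menshov, a division into stages of decreasing energy similar to that in [12], and Lindeberg's replacement method (see [22]). The Gaussian picture of the missing-pixel noise comes from [1, 5, 18]. The factor $2\ln(MN/K)$ is familiar from Gaussian denoising [19].

Section 2 introduces the notation and the reconstruction methods. Section 3 states the result, and Section 4 proves it. Examples are given in Section 5 and conclusions in Section 6. Special cases are evaluated in the Appendix.

## 2. Basic Definitions

Put $n=MN$, $m=N_A$, and $L=\ln n$. The image is $Ux$, where $x\in\mathbb R^n$ contains its 2D-DCT coefficients and

$$
U_{ri}=\psi_M(r_1,i_1)\psi_N(r_2,i_2),\qquad
\psi_M(r_1,i_1)=\sqrt{\tfrac2M}\cos\frac{\pi(2r_1+1)i_1}{2M}\quad(i_1\neq0),
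$$

with $\psi_M(r_1,0)=M^{-1/2}$. Sections 3 and 4 use only that $U$ is real orthogonal and $|U_{ri}|\le\mu/\sqrt n$. For the 2D-DCT, $\mu=2$. The constants $C$, and those in $O(\cdot)$, depend only on $\mu$ unless stated otherwise. The Euclidean norm is $\|\cdot\|$, and $v_J$ is the vector $v$ with its entries outside $J$ set to zero.

The set $\Omega$ of available pixels is uniform among all sets of size $m$. The measurement matrix and its Gram matrix are

$$
\mathbf A=\sqrt{n/m}\;U_\Omega,\qquad G=\mathbf A^T\mathbf A,
$$

where $U_\Omega$ consists of the rows in $\Omega$. For an estimate $u$, the residual correlations $c=G(x-u)$ can be computed from the data $\mathbf Ax$.

A reconstruction consists of a set $\Pi$ of $K$ positions and the least squares fit $u$ supported on $\Pi$. We consider three methods, with ties resolved arbitrarily.

* **OMP with $K$ steps.** Start from the empty set. At each step, add an unselected position maximizing $|c_i|$, and refit. One may first divide $|c_i|$ by the norm of column $i$ of $\mathbf A$, or by the norm of its component orthogonal to the selected columns.
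* **A fixed point of hard thresholding.** This is any reconstruction with $\min_{i\in\Pi}|u_i|\ge\max_{i\notin\Pi}|c_i|$.
* **The best $K$-term fit.** Here $\Pi$ minimizes $\|\mathbf A(x-u)\|$.

The error energy in the reconstructed coefficients is

$$
E_K=\|(u-x)_\Pi\|^2 .
$$

Let $A_1\ge\dots\ge A_n$ be the ordered values $|x_i|$, and let $S$ contain the positions of the first $K$. When $\Pi=S$, $E_K$ is the quantity $\|\mathbf C_K-\mathbf C_R\|_2^2$ of [1].

The tail is $z=x-x_S$, assumed nonzero, and its image is $y=Uz$. Define

$$
B=\frac{n\max_r y_r^2}{\|z\|^2},\qquad
\sigma_i^2=\frac{n-m}{m}\sum_rU_{ri}^2y_r^2,\qquad
\sigma^2=\frac{n-m}{mn}\|z\|^2. \tag{2}
$$

Thus $B\ge1$ is the peak-to-average power of $y$. The average of the $\sigma_i^2$ is $\sigma^2$, and $\sigma_i\le\mu\sigma$. Expression (1) equals $K\sigma^2\,n/(n-1)$.

Finally, $Z$ is a standard Gaussian variable, with density $\varphi$ and upper tail $\bar\Phi$.

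## 3. Reconstruction Error Energy

Define a detection level and the corresponding error energy by

$$
\theta=\inf\Big\{t\ge0:\ \sum_i\mathbb P(|x_i+\sigma_iZ|>t)\le K\Big\},\qquad
F_K=\sum_i\sigma_i^2\,\mathbb E\big[Z^2;\,|x_i+\sigma_iZ|>\theta\big]. \tag{3}
$$

Put $\pi_i=\mathbb P(|x_i+\sigma_iZ|>\theta)$, so that $\sum_i\pi_i\le K$, with equality if all $\sigma_i>0$. With $a_i^\pm=(\theta\pm|x_i|)/\sigma_i$, integration by parts gives

$$
F_K=\sum_{i:\,\sigma_i>0}\sigma_i^2\Big[\pi_i+a_i^-\varphi(a_i^-)+a_i^+\varphi(a_i^+)\Big]. \tag{4}
$$

If all $\sigma_i=\sigma$, the terms $\pi_i$ contribute $K\sigma^2$, as in (1). The other terms are the effect of selection.

**Theorem 1.** *Let $n$ be sufficiently large, and let a fixed image satisfy*

$$
BL^{40}\le K\le \min(m,n-m)/L^{40}. \tag{5}
$$

*Put $j=\lceil K/L^7\rceil$ and $A_*=A_{K-j}$. Assume at least one of the following:*

(a) *broad tail: $KA_*^2\le\|z\|^2/L^{18}$;*

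(b) *regular decay: $KA_*^2\le L\|z\|^2$ and $A_{K+j}\le(1-L^{-8})A_*$.*

*Then, with probability at least $1-C/L^2$, each of the three methods satisfies*

$$
|E_K-F_K|\le \frac{CK\sigma^2}{\sqrt L}. \tag{6}
$$

*Moreover, there is an event $\mathcal G$ of probability at least $1-n^{-5}$ such that $\mathbb E\big[|E_K-F_K|\mid\mathcal G\big]$ obeys the same bound. On $\mathcal G$, the total error satisfies $\|u-x\|^2\le(1+CL^{-6})\|z\|^2$.*

There is no restriction on the dynamic range, and the detected set may be far from $S$. Condition (b) holds for large $n$ for every power law $A_l=l^{-\alpha}$ with fixed $\alpha>0$. Indeed, $\|z\|^2\ge K(2K)^{-2\alpha}$, and $1-A_{K+j}/A_{K-j}\sim2\alpha L^{-7}$.

Call a sequence of images *homogeneous* if $\max_i|\sigma_i/\sigma-1|\to0$. This is the equal-variance approximation of [1]. A sufficient condition is given in Appendix A.2.

**Corollary 2.** *Consider a homogeneous sequence satisfying the assumptions of Theorem 1, and put $\Lambda=\ln(n/K)$.*

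(i) *With probability tending to one,*

$$
\kappa-o(1)\le\frac{E_K}{K\sigma^2}\le(2+o(1))\Lambda,\qquad
\kappa=1+\min_{a\in\mathbb R}\frac{a\varphi(a)}{\bar\Phi(a)}=0.705\ldots
$$

*Both bounds are attained for the 2D-DCT.*

(ii) *Let $A_l=l^{-\alpha}$ with fixed $\alpha>0$, and let $A_K/(\sigma\sqrt{2\Lambda})\to\tau\in[0,\infty]$. Then, in probability,*

$$
\frac{E_K}{K\sigma^2}\to1\quad\text{if }\tau>1,\qquad
\frac{E_K}{2\Lambda K\sigma^2}\to1-\tau^{1/\alpha}\quad\text{if }\tau<1.
$$

## 4. The Reconstruction Process and the Proof

The proof has four parts. We first describe the noise caused by missing pixels. We then show that detection is approximately thresholding, and that sums over the noisy coefficients can be evaluated with Gaussian variables. The last subsection combines these facts.

### 4.1. Noise Caused by Missing Pixels

Define the noise and the noisy coefficients by

$$
\xi=(G-I)z,\qquad w=x+\xi .
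$$

We use two known results.

* Let $\delta_s=\max_{|J|\le s}\|(G-I)_{J,J}\|$. If $m$ rows are drawn independently and uniformly, $0<\delta_0<1$, and $m\ge C\delta_0^{-2}sL^4$, then $\delta_s\le\delta_0$ with probability at least $1-n^{-L^3}$ [4, Theorem 12.31].
* The expectation of a convex function of a sum of sampled vectors is no larger without replacement than with replacement [20, Theorem 4], [21]. In particular, Bernstein's inequality holds without replacement.

Apply the second result to the convex function $(\delta_s-\delta_0)_+\le\mu^2s+1$. Markov's inequality then gives $\delta_s\le2\delta_0$ in our model, with probability at least $1-n^{-10}$. For $m>n/2$, apply this to the Gram matrix $G'$ of the missing pixels and use $G-I=-\frac{n-m}{m}(G'-I)$. In both cases,

$$
\delta_{4K}\le\delta:=CL^2\frac{\sqrt K\,\sigma}{\|z\|}\le CL^{-18}, \tag{7}
$$

because $K\sigma^2/\|z\|^2\le K/m\le L^{-40}$. Consequently,

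$$
\|((G-I)g)_J\|\le\delta\|g\|\qquad\text{if } |J|\le 2K \text{ and } g \text{ is $2K$-sparse}. \tag{8}
$$

Next we replace $\xi$ by a sum of independent terms. Order the pixels at random, and let $\Omega$ consist of the first $m$. Let $\chi_r$ indicate the first $m'$, where $m'$ is an independent binomial variable with parameters $n$ and $p=m/n$. The $\chi_r$ are independent Bernoulli variables. Put

$$
\zeta_i=\sum_r(\chi_r/p-1)U_{ri}y_r .
$$

This variable is centered and has variance $\sigma_i^2$. With $v=m(n-m)/n$, its summands are bounded by

$$
\beta=\mu\sigma\sqrt{B/v}\le C\sigma L^{-40}.
$$

Given $k=|m-m'|$, the difference $\xi_i-\zeta_i$ is, up to sign, the sum of $k$ values $U_{ri}y_r/p$ sampled without replacement. These values have mean $z_i/m$, mean square at most $\mu^2\sigma^2/v$, and modulus at most $\beta$. Bernstein's inequality therefore gives, with probability at least $1-n^{-20}$, the bound $k\le C\sqrt{vL}$ and, for all $i$,

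$$
|\zeta_i|\le C(\sigma_i\sqrt L+\beta L),\qquad
|\xi_i-\zeta_i|\le C\sigma\sqrt L\,\frac{|z_i|}{\|z\|}+C\sigma L^{-10}. \tag{9}
$$

Here we used $\sigma=\|z\|\sqrt v/m$ and $v\ge L^{80}/2$.

Set $h=\sigma/L^2$. By (9),

$$
\|\xi\|_\infty,\ \|\zeta\|_\infty\le C\sigma\sqrt L,\qquad
\#\{i:|\xi_i-\zeta_i|>h\}\le CL^5\le j. \tag{10}
$$

Let $\mathcal G$ be the event that (7) and the bound on $\|\xi\|_\infty$ hold. It depends only on $\Omega$ and has probability at least $1-n^{-5}$.

### 4.2. Detection of the Component Positions

Let $u$ be the least squares fit on any set $J$ of at most $K$ positions. Put $d=x_S-u$ and $e=(G-I)d$. Then $c=w-u+e$, and $c$ vanishes on $J$. Hence

$$
u=w+e\ \text{ on }J,\qquad c=w+e\ \text{ outside }J. \tag{11}
$$

It follows that $d=-(z+\xi+e)$ on $J$, while $d=x_S$ outside $J$. By (8),

$$
\|d\|\le2\|x_{S\setminus J}\|+2\|(z+\xi)_J\|. \tag{12}
$$

**Lemma 3.** *Assume $\delta_{4K}\le\delta$. For a sufficiently large absolute constant $C_0$, put*

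$$
\lambda=2(A_*+\|\xi\|_\infty),\qquad \eta=C_0\delta L\lambda\sqrt{K/j},
$$

*and assume $\eta\le\lambda$. For each of the three methods there is a level $\vartheta$ such that*

$$
\#\{i\in\Pi:|w_i|<\vartheta\}\le j,\qquad
\#\{i\notin\Pi:|w_i|>\vartheta+3\eta\}\le j. \tag{13}
$$

*With $q=|S\setminus\Pi|$, we also have*

$$
\|x_S-u\|\le C\big(\sqrt q\,\lambda+\delta\sqrt K\lambda+\sqrt K\|\xi\|_\infty\big). \tag{14}
$$

*Proof.* The assumption $\eta\le\lambda$ means $C_0^2\delta^2L^2K\le j$. In particular, $\delta$ is small. Also $\|z+\xi\|_\infty\le\lambda/2$, and fewer than $K-j$ positions have $|w_i|>\lambda/2$.

Consider OMP first. Let $J_t,u_t,c_t,d_t,e_t$ refer to the state after $t$ selections, and let step $t$ select $i_t$, for $0\le t<K$. The optional divisors in the selection rule lie in $[\sqrt{1-\delta},\sqrt{1+\delta}]$. Thus every version satisfies

$$
|c_t(i_t)|\ge(1-\delta)\|c_t\|_\infty. \tag{15}
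$$

The sequence $R_t=\|x_{S\setminus J_t}\|$ is nonincreasing, and (12) gives $\|d_t\|\le2R_t+\sqrt K\lambda$.

*Accumulated interference.* We claim that, for every $t_0$,

$$
\Big(\sum_{t_0\le t<K}e_t(i_t)^2\Big)^{1/2}\le C\delta L\,(R_{t_0}+\sqrt K\lambda). \tag{16}
$$

Write $d_t=d_{t_0}-(u_t-u_{t_0})$. The positions $i_t$ are distinct, so by (8) the first term contributes at most $\delta\|d_{t_0}\|$.

For the second term, split $[t_0,t)$ into dyadic intervals, measured from $t_0$, with at most one of each length. For an interval $D=[t_1,t_2)$, put $g_D=u_{t_2}-u_{t_1}$. The vectors $\mathbf Au_t$ are projections of the data onto nested subspaces, so their increments are orthogonal. For the intervals of one length this gives

$$
\sum_D\|g_D\|^2\le\frac{\|\mathbf A(u_K-u_{t_0})\|^2}{1-\delta}\le3\|d_{t_0}-d_K\|^2 .
$$

Group the steps $t$ according to the interval of this length that they use, and apply (8) to each group. This length contributes at most $\sqrt3\,\delta\|d_{t_0}-d_K\|$ to the left side of (16). There are $O(L)$ lengths, which proves the claim.

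*Early steps.* Call step $t$ early if $R_t>16\sqrt K\lambda$, and late otherwise. An early step is bad if $|w(i_t)|\le\lambda$.

If early steps exist, let $R$ be the value of $R_t$ at the last one. Stage $l\ge0$ consists of the early steps with $2^lR\le R_t<2^{l+1}R$. Let $n_l$ be their number. Put $k_0=k_1=K$, and $k_l=n_l+n_{l-1}$ for $l\ge2$. Then $k_l\le K$ and $\sum_lk_l\le4K$.

For every $t$ in stage $l$ there is a set $J\subseteq S\setminus J_t$ with

$$
|J|\le k_l,\qquad \|x_J\|\ge R_t/2 .
$$

For $l\le1$, take $J=S\setminus J_t$. For $l\ge2$, let $t'$ be the first step in a stage numbered at most $l-2$. Then $R_{t'}\le R_t/2$ and $t'-t\le k_l$, so $J=S\cap(J_{t'}\setminus J_t)$ works.

By (8) and (11),

$$
\|(c_t)_J\|\ge R_t/2-\sqrt K\lambda/2-3\delta R_t\ge R_t/3 .
$$

Hence (15) gives $|c_t(i_t)|\ge R_t/(4\sqrt{k_l})$. At a bad step, $|w(i_t)|\le R_t/(16\sqrt{k_l})$, and so $|e_t(i_t)|\ge R_t/(8\sqrt{k_l})$. Applying (16) at the first step of the stage shows that the stage has at most $C\delta^2L^2k_l$ bad steps. All stages together have at most $j/2$.

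*Late steps.* A late step is bad if $|e_t(i_t)|>\eta$. Applying (16) at the first late step shows that at most $j/2$ late steps are bad.

Let $\vartheta$ be the minimum of $|w(i_t)|$ over all steps that are not bad. The first inequality in (13) follows. There are at least $K-j$ such steps, so $\vartheta\le\lambda/2$. The minimum is therefore attained at a late step $t$. For $i\notin J_t$, (11) and (15) give

$$
|w_i|\le\frac{\vartheta+\eta}{1-\delta}+|e_t(i)|\le\vartheta+2\eta+|e_t(i)|. \tag{17}
$$

On any set of at most $2K$ positions, $e_t$ has norm at most $33\delta\sqrt K\lambda$. Thus fewer than $j$ positions have $|e_t(i)|>\eta$, which proves the second inequality in (13). Inequality (17) also gives

$$
R_K\le3\sqrt q\,\lambda+33\delta\sqrt K\lambda .
$$

Together with (12) and $\|z_\Pi\|\le\sqrt q\,\lambda$, this proves (14).

*The other two methods.* Both satisfy

$$
\min_{i\in\Pi}|u_i|\ge(1-\delta)\max_{i\notin\Pi}|c_i|. \tag{18}
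$$

For a fixed point this is immediate. For the best fit, delete a coefficient $u_i$ and insert the value $c_k/(1+\delta)$ at a position $k\notin\Pi$. The squared residual changes by at most $(1+\delta)u_i^2-c_k^2/(1+\delta)$. This must be nonnegative, which gives (18).

The sets $S\setminus\Pi$ and $\Pi\setminus S$ have equal size, so $\|c_{S\setminus\Pi}\|\le2\|u_{\Pi\setminus S}\|$. By (8) and (11),

$$
\|x_{S\setminus\Pi}\|\le2\sqrt q\,\lambda+3\delta\|d\| .
$$

Substitution in (12) proves (14). In particular, $\|d\|\le C\sqrt K\lambda$, and fewer than $j$ positions have $|e_i|>\eta$. More than $j$ positions of $\Pi$ have $|w_i|\le\lambda/2$, so $\min_\Pi|u_i|\le2\lambda$. Now (11) and (18) give (13) with $\vartheta=\min_\Pi|u_i|-\eta$. ∎

### 4.3. Statistics of the Noisy Coefficients

An individual coefficient may cross the detection level with probability as small as $K/n$. We therefore need a Gaussian approximation with small relative error.

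Put $\omega=h/(10L)$. Call a positive function $f\in C^3(\mathbb R)$ *admissible* if, for a fixed absolute constant $C_1$,

$$
|f^{(k)}(s)|\le C_1\omega^{-k}f(s)\quad(k=1,2,3),\qquad
f(s)\le C_1\Big(1+\frac{s^2}{\sigma^2L}\Big).
$$

**Lemma 4.** *Assume (5). Let $f_i$ be deterministic admissible functions, indexed by any fixed set of positions, and put $\mathcal M=\sum_i\mathbb Ef_i(\sigma_iZ)$. With probability at least $1-C/L^2$,*

$$
\Big|\sum_if_i(\zeta_i)-\mathcal M\Big|\le(\mathcal M+K)/L^2 .
$$

*Proof.* Fix $i,k$, possibly equal, and let $f(s,s')=f_i(s)f_k(s')$. Its third partial derivatives are bounded by $C\omega^{-3}f$, and $f(V+X)\le e^{C\|X\|/\omega}f(V)$.

Write $(\zeta_i,\zeta_k)=\sum_rX_r$. Replace the $X_r$ one at a time by independent centered Gaussian vectors $Y_r$ with the same covariances. At one replacement, let $V$ be the sum of the other terms. Since $\|X_r\|\le2\beta\le\omega$, Taylor's formula gives

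$$
|\mathbb Ef(V+Y_r)-\mathbb Ef(V+X_r)|\le C\omega^{-3}\beta\,\mathbb E\|X_r\|^2\;\mathbb Ef(V),
$$

and $\mathbb Ef(V)\le C\,\mathbb Ef(V+X_r)$. Multiplying the ratios of successive expectations, we find that the complete replacement changes $\mathbb Ef$ by a factor

$$
1+O(\beta\sigma^2/\omega^3)=1+O(L^{-31}).
$$

The same argument applies to a single $f_i$. Hence $\mathbb E\sum_if_i(\zeta_i)=(1+O(L^{-31}))\mathcal M$.

Let $\Sigma$ be the covariance matrix of $\zeta$. Let $\Psi(t)$ be the Gaussian expectation of $f$ with variances $\sigma_i^2,\sigma_k^2$ and covariance $t\Sigma_{ik}$, for $0\le t\le1$. Gaussian integration by parts gives $\Psi'=\Sigma_{ik}\mathbb E[f_i'f_k']$, so $|\Psi'|\le C|\Sigma_{ik}|\omega^{-2}\Psi$. Therefore, if $|\Sigma_{ik}|\le\sigma^2L^{-12}$,

$$
\mathbb E[f_i(\zeta_i)f_k(\zeta_k)]\le(1+CL^{-6})\,\mathbb Ef_i(\sigma_iZ)\,\mathbb Ef_k(\sigma_kZ).
$$

The matrix $\Sigma=\frac{n-m}{m}U^T\operatorname{diag}(y_r^2)U$ has norm $B\sigma^2$. Thus $\sum_k\Sigma_{ik}^2\le\mu^2B\sigma^4$. For each $i$, at most $\mu^2BL^{24}\le CKL^{-16}$ indices $k$ violate the covariance bound.

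For these pairs use $2f_if_k\le f_i^2+f_k^2$. By (9) and the deterministic bound $|\zeta_i|\le n\sigma$,

$$
\mathbb Ef_i(\zeta_i)^2\le C\,\mathbb Ef_i(\zeta_i)+n^{-10}.
$$

These pairs therefore contribute at most $CKL^{-16}(\mathcal M+1)$ to the second moment. Altogether,

$$
\mathbb E\Big(\sum_if_i(\zeta_i)-\mathcal M\Big)^2\le CL^{-6}(\mathcal M+K)^2 .
$$

Chebyshev's inequality completes the proof. ∎

### 4.4. Nonsparse Image Reconstruction

We now prove Theorem 1.

*Step 1: reduction to thresholding.* Work on $\mathcal G$. By (7),

$$
\eta\le CL^{13/2}\sigma\frac{\sqrt K\lambda}{\|z\|}\le CL^{-13}\lambda,
$$

so Lemma 3 applies. We claim that

$$
\|x_S-u\|\le C\|z\|/L^3 \tag{19}
$$

and that, for some level $\vartheta$,

$$
\#\{i\in\Pi:|w_i|<\vartheta\}\le3j,\qquad
\#\{i\notin\Pi:|w_i|>\vartheta+h\}\le3j. \tag{20}
$$

Under (a), $\sqrt K\lambda\le C\|z\|L^{-9}$. Hence $3\eta\le h$, and both claims follow from Lemma 3.

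Suppose that (b) holds and (a) does not. Then $\sigma\le A_*L^{-11}$ and $\lambda\le3A_*$. Both $\|\xi\|_\infty$ and $\eta$ are $o(A_*L^{-8})$.

If $q>2j$, more than $j$ positions of rank at most $K-j$ are missed, and more than $j$ positions of rank above $K+j$ are selected. Then (13) gives

$$
A_*-\|\xi\|_\infty\le\vartheta+3\eta\le A_{K+j}+\|\xi\|_\infty+3\eta,
$$

contrary to (b). Thus $q\le2j$. Since $jA_*^2\le2\|z\|^2/L^6$, (14) gives (19).

By the same gap, a set of $K$ largest entries of $|w|$ has at most $j$ positions outside $S$, and hence at most $3j$ outside $\Pi$. This gives (20), with $\vartheta$ equal to the $K$th largest value of $|w|$.

By (11), $u-x=\xi+e$ on $\Pi$. By (7), (8), and (19), $\|e_\Pi\|\le C\sqrt K\sigma/L$. Therefore, on $\mathcal G$,

$$
E_K=\|\xi_\Pi\|^2+O(K\sigma^2/\sqrt L)\le CK\sigma^2L. \tag{21}
$$

Also $\|u-x\|^2\le E_K+\|z\|^2+\|x_{S\setminus\Pi}\|^2$, and $\|x_{S\setminus\Pi}\|\le\|x_S-u\|$. The assertion about the total error follows from (19) and (21).

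*Step 2: location of the threshold.* Assume also (9), and put $w'=x+\zeta$. By (10), relation (20) holds for $w'$ with level $\vartheta'=\vartheta-h$, width $3h$, and $4j$ exceptions.

For real $t$, define

$$
H_t(s)=\frac{\cosh(s/\omega)}{\cosh(s/\omega)+e^{t/\omega}} .
$$

Then

$$
\mathbf 1_{\{|s|>t+h\}}-2n^{-10}\le H_t(s)\le\mathbf 1_{\{|s|>t-h\}}+n^{-10}. \tag{22}
$$

Direct differentiation, with $|\sinh|\le\cosh$ and $2\omega|s|\le\omega^2+s^2$, shows that both

$$
H_t(x_i+s)\qquad\text{and}\qquad\frac{\omega^2+s^2}{\sigma^2L}H_t(x_i+s) \tag{23}
$$

are admissible functions of $s$.

Let $T(t)=\{i:|w_i'|>t\}$. Apply Lemma 4 to the first family in (23). By (3) and (22), its Gaussian mean is at most $K+1$ for $t=\theta+h$, and at least $K-1$ for $t=\theta-2h$. With probability at least $1-C/L^2$,

$$
|T(\theta+2h)|\le K+CK/L^2,\qquad |T(\theta-3h)|\ge K-CK/L^2. \tag{24}
$$

Write $\subseteq^*$ for inclusion apart from $O(K/L^2)$ positions. We claim that

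$$
T(\theta+5h)\subseteq^*\Pi\subseteq^*T(\theta-6h). \tag{25}
$$

The first inclusion is immediate if $\vartheta'\le\theta+2h$. Otherwise $\Pi\subseteq^*T(\theta+2h)$, and (24) with $|\Pi|=K$ gives $T(\theta+2h)\subseteq^*\Pi$. The second inclusion is immediate if $\vartheta'>\theta-6h$. Otherwise $T(\theta-3h)\subseteq^*\Pi$, and (24) gives $\Pi\subseteq^*T(\theta-3h)$.

*Step 3: energy of the selected noise.* Let $\mathcal I=\{i:\sigma_i\ge\sigma/L\}$. By (9) and (10),

$$
\|\xi_\Pi\|^2=\sum_{i\in\Pi\cap\mathcal I}\zeta_i^2+O(K\sigma^2/L). \tag{26}
$$

In Gaussian expectations we may discard the event $|Z|>4\sqrt L$, since $\mathbb E[1+Z^2;|Z|>4\sqrt L]\le n^{-7}$. As $\sum_i\pi_i\le K$, it follows that $F_K\le CK\sigma^2L$, and that the positions outside $\mathcal I$ contribute $O(K\sigma^2/L)$ to $F_K$.

Put $Q(t)=\sum_{i\in\mathcal I}\zeta_i^2H_t(w_i')$. By (10), (22), and (25),

$$
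Q(\theta+6h)-\frac{CK\sigma^2}{L}\le\sum_{i\in\Pi\cap\mathcal I}\zeta_i^2\le Q(\theta-7h)+\frac{CK\sigma^2}{L}. \tag{27}
$$

For these two values of $t$, the function $H_t(s)$ differs from $\mathbf 1_{\{|s|>\theta\}}$ by at most $2n^{-10}$ outside the band $\big||s|-\theta\big|\le8h$.

For $i\in\mathcal I$ we have

$$
\mathbb P\Big(\big||x_i+\sigma_iZ|-\theta\big|\le8h,\ |Z|\le4\sqrt L\Big)\le C\frac{h\sqrt L}{\sigma_i}\,\pi_i. \tag{28}
$$

To see this, take $x_i\ge0$ by symmetry. On this event, either $Z$ is within $8h/\sigma_i\le8/L$ of $a_i^-$, or $-Z$ is within that distance of $a_i^+$. In the respective case,

$$
\varphi(Z)\le2\varphi(a_i^\mp)\le C\sqrt L\,\bar\Phi(a_i^\mp).
$$

Since $\pi_i=\bar\Phi(a_i^-)+\bar\Phi(a_i^+)$, integration proves (28).

By (28), both families in (23), summed over $\mathcal I$, have Gaussian mean $O(K)$. The sum $Q(t)$ is $\sigma^2L$ times the second sum minus $\omega^2$ times the first. Lemma 4 thus shows that, with probability at least $1-C/L^2$, both values of $Q(t)$ are within $CK\sigma^2/L$ of

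$$
\sum_{i\in\mathcal I}\sigma_i^2\,\mathbb E\big[Z^2H_t(x_i+\sigma_iZ)\big].
$$

Again by (28), this expression differs from $F_K$ by at most

$$
CL^{3/2}h\sum_i\sigma_i\pi_i+CK\sigma^2/L\le CK\sigma^2/\sqrt L .
$$

Together with (21), (26), and (27), this proves (6).

Finally, $|E_K-F_K|\le CK\sigma^2L$ throughout $\mathcal G$. The part of $\mathcal G$ on which (6) fails therefore adds $O(K\sigma^2/L)$ to the conditional expectation. Theorem 1 is proved. ∎

**Remark.** If the fit is made on $S$, as assumed in [1], the error vector is $G_{S,S}^{-1}\xi_S$. Relations (7) and (10), and Lemma 4 with $f_i(s)=(\omega^2+s^2)/(\sigma^2L)$, then give

$$
E_K=\sum_{i\in S}\sigma_i^2+O(K\sigma^2/L)
$$

with probability at least $1-C/L^2$, under (5) alone. For homogeneous images this is asymptotically (1).

## 5. Examples

The examples are evaluated analytically; no simulations are reported. We use square images, $K=\lfloor\sqrt n\rfloor$, arbitrary positions of the amplitudes, and independent uniform signs. By Appendix A.2, with probability tending to one the signs give a homogeneous image with $B\le CL$. We fix such signs.

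**Example 1.** Let all amplitudes equal one, and let 60% of the pixels be available. Then $\sigma^2\to2/3$ and (a) holds. Equation (3) gives $\theta\sim\sigma\sqrt{2\Lambda}$, so a position can cross the level only if $Z^2\ge(2-o(1))\Lambda$. With the upper bound in Appendix A.1, we obtain $F_K\sim2\Lambda K\sigma^2$. Thus the error is asymptotically $\ln n$ times (1), and the upper bound in Corollary 2(i) is attained.

**Example 2.** Let $a_0\approx-0.84$ be the minimizer in the definition of $\kappa$. In Example 1, raise $\lfloor K/\bar\Phi(a_0)\rfloor\approx1.25K$ amplitudes to the value $L$. Condition (a) still holds, and $\theta=L+\sigma a_0+o(1)$. The unit amplitudes contribute $o(1)$ to both sums in (3). Hence $F_K\sim\kappa K\sigma^2$, which attains the lower bound. Selection reduces the error here, because it discards the components that the noise has weakened most.

**Example 3.** Let $A_l=l^{-1/4}$ and $m=\lfloor2\gamma n^{3/4}L\rfloor$, with fixed $\gamma>0$. Then $\|z\|^2\sim2\sqrt n$ and $\tau^2=\gamma$. For $\gamma>1$, relation (1) is asymptotically correct. For $\gamma<1$, the error is asymptotically $(1-\gamma^2)\ln n$ times (1).

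## 6. Conclusions

Under the assumptions of Theorem 1, the error in the reconstructed coefficients is given asymptotically by (4), whether or not the largest coefficients are detected. OMP, fixed points of hard thresholding, and the best $K$-term fit have the same error to this accuracy. For homogeneous power-law images, relation (1) holds above the level $A_K=\sigma\sqrt{2\ln(MN/K)}$ and fails below it.

The result is asymptotic. The logarithmic exponents have not been optimized, and the theorem gives no numerical guarantee for small image blocks. It does not cover $K$ proportional to $N_A$, tails concentrated in a few pixels, or an abrupt drop or long plateau near rank $K$ that violates both (a) and (b).

## Appendix. Special Cases

### A.1. Proof of Corollary 2

By (6), it suffices to evaluate $F_K$. Here $\Lambda\to\infty$ and $\sum_i\pi_i=K$.

For every half-line, $\mathbb E[Z^2;Z>a]=\bar\Phi(a)+a\varphi(a)\ge\kappa\bar\Phi(a)$. Each event in (3) is the union of two disjoint half-lines, which gives the lower bound in (i). For any event $D$,

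$$
\mathbb E[Z^2;D]\le2\Lambda\,\mathbb P(D)+\mathbb E(Z^2-2\Lambda)_+\le2\Lambda\,\mathbb P(D)+2K/n. \tag{A.1}
$$

Summation gives the upper bound. Examples 1 and 2 show that both are attained.

For (ii), put $\theta_0=\sigma\sqrt{2\Lambda}$ and $\theta_1=\max(A_K,\theta_0)$. Fix a small $\varepsilon>0$. Call a coefficient large if $|x_i|>\varepsilon\theta_1$, and small otherwise.

There are at most $K\varepsilon^{-1/\alpha}$ large coefficients, and $\sigma=o(\theta_1)$. For $\theta_1/2\le t\le2\theta_1$, their contribution to the count in (3) is therefore

$$
K(A_K/t)^{1/\alpha}+o(K).
$$

At $t=(1+2\varepsilon)\theta_1$, the small coefficients contribute at most $ne^{-(1+\varepsilon)\Lambda}=o(K)$. At $t=(1-\varepsilon)\theta_0$, the whole count is at least $\sum_i\bar\Phi(t/\sigma_i)$, which exceeds $K$. These estimates show that $(1-\varepsilon)\theta_1\le\theta\le(1+2\varepsilon)\theta_1$ for large $n$. Hence $\theta/\theta_1\to1$.

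At level $\theta$, the large coefficients contribute $K\min(1,\tau)^{1/\alpha}+o(K)$ to the count. Only $o(K)$ of them have amplitudes within $\sqrt{\sigma\theta_1}$ of $\theta$. The selection terms in (4) are bounded, and they tend to zero uniformly for the other large coefficients. The large coefficients thus contribute $K\sigma^2(\min(1,\tau)^{1/\alpha}+o(1))$ to $F_K$.

A small coefficient crosses the level only if $|Z|\ge(1-2\varepsilon)\theta_1/\sigma$. If $\tau>1$, choose $\varepsilon$ with $(1-2\varepsilon)\tau>1$. The Gaussian tail bound then shows that the small coefficients contribute $o(K\sigma^2)$.

If $\tau<1$, their probabilities $\pi_i$ sum to $K(1-\tau^{1/\alpha})+o(K)$, and each crossing has $Z^2\ge2(1-2\varepsilon)^2\Lambda$. Inequality (A.1) gives the matching upper bound. Letting $\varepsilon\to0$ completes the proof. ∎

### A.2. Images with Random Signs

Let the tail have fixed amplitudes and independent uniform signs. Hoeffding's inequality gives $B\le CL$ with probability tending to one.

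Let $\rho$ be the largest fraction of $\|z\|^2$ in one row or column of the coefficient array. The product formula for cosines gives

$$
M\sum_{r_1}\psi_M(r_1,i_1)^2\psi_M(r_1,k_1)^2=1\qquad\text{unless }k_1\in\{i_1,M-i_1\},
$$

and the left side never exceeds 2. The exceptions are the special indices identified in [1]. It follows that $\mathbb E\sigma_i^2/\sigma^2=1+O(\rho)$.

The ratio $\sigma_i^2/\sigma^2$ is a quadratic form in the signs, with matrix

$$
\|z\|^{-2}\operatorname{diag}(|z|)\,U^T\operatorname{diag}_r(nU_{ri}^2)\,U\operatorname{diag}(|z|).
$$

Its operator norm is at most $4\rho$, and its Frobenius norm is at most $4\sqrt\rho$. The Hanson–Wright inequality [23] bounds the probability of a deviation greater than $t$ by $2\exp(-\min(t^2,t)/(C\rho))$. A union bound over $i$ shows that, if $\rho L\to0$, then $\max_i|\sigma_i/\sigma-1|\to0$ in probability. In all three examples, $\rho=O(n^{-1/4})$.

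## References

[1] M. Brajović, I. Stanković, M. Daković, C. Ioana, and L. Stanković, "Error in the reconstruction of nonsparse images," *Mathematical Problems in Engineering*, 2018.

[2] E. J. Candès and T. Tao, "Near-optimal signal recovery from random projections: universal encoding strategies?" *IEEE Transactions on Information Theory*, vol. 52, 2006.

[3] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Communications on Pure and Applied Mathematics*, vol. 61, 2008.

[4] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[5] L. Stanković and I. Stanković, "Reconstruction of sparse and nonsparse signals from a reduced set of samples," arXiv:1512.01812.

[6] I. Stanković, M. Brajović, M. Daković, C. Ioana, and L. Stanković, "Quantization in compressive sensing: a signal processing approach," arXiv:1907.01078.

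[7] A. Cohen, M. A. Davenport, and D. Leviatan, "On the stability and accuracy of least squares approximations," *Foundations of Computational Mathematics*, vol. 13, 2013.

[8] M. Dolbeault and M. A. Chkifa, "Randomized least-squares with minimal oversampling and interpolation in general spaces," arXiv:2306.07435.

[9] D. Kunisky, "Generic MANOVA limit theorems for products of projections," arXiv:2301.09543.

[10] T. T. Cai and L. Wang, "Orthogonal matching pursuit for sparse signal recovery with noise," *IEEE Transactions on Information Theory*, vol. 57, 2011.

[11] A. K. Fletcher and S. Rangan, "Orthogonal matching pursuit: a Brownian motion analysis," *IEEE Transactions on Signal Processing*, vol. 60, 2012.

[12] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Transactions on Information Theory*, vol. 57, 2011.

[13] A. Cohen, W. Dahmen, and R. DeVore, "Orthogonal matching pursuit under the restricted isometry property," *Constructive Approximation*, vol. 45, 2017.

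[14] V. Nakos, Z. Song, and Z. Wang, "(Nearly) sample-optimal sparse Fourier transform in any dimension; RIPless and filterless," arXiv:1909.11123.

[15] M. Bayati and A. Montanari, "The LASSO risk for Gaussian matrices," *IEEE Transactions on Information Theory*, vol. 58, 2012.

[16] R. Dudeja, S. Sen, and Y. M. Lu, "Spectral universality of regularized linear regression with nearly deterministic sensing matrices," arXiv:2208.02753.

[17] "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[18] D. L. Donoho, Y. Tsaig, I. Drori, and J.-L. Starck, "Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit," *IEEE Transactions on Information Theory*, vol. 58, 2012.

[19] F. Abramovich, Y. Benjamini, D. L. Donoho, and I. M. Johnstone, "Adapting to unknown sparsity by controlling the false discovery rate," *Annals of Statistics*, vol. 34, 2006.

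[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, 1963.

[21] D. Gross and V. Nesme, "Note on sampling without replacing from a finite collection of matrices," arXiv:1001.2738.

[22] S. Chatterjee, "A generalization of the Lindeberg principle," *Annals of Probability*, vol. 34, 2006.

[23] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electronic Communications in Probability*, vol. 18, 2013.
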